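# When does a fractional power of a Markov generator have nonnegative curvature?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In their study of Moran particle systems, Del Moral and Miclo attached to a Markov generator curvature constants $R_\alpha$, $\alpha\ge0$, among which $R_1$ is the Bakry–Émery curvature. We study these constants for the fractional powers $-(-L)^\beta$. If $L$ generates a diffusion satisfying a scale-invariant parabolic Harnack inequality and the matching exit time bound, then $R_\alpha\ge0$ for all $\alpha\in[0,1]$ once $\beta$ is small enough, even when $L$ has no lower curvature bound. This covers uniformly elliptic divergence form operators with measurable coefficients, the Heisenberg group and Sierpinski carpets. The case $\alpha=0$ says that the carré du champ decreases at every point along the semigroup, and it comes with a finite dimension term. When there are enough test functions, we characterize the generators having a fractional power with $R_\alpha\ge0$ for some $\alpha>0$. Under a maximal correlation bound we find the optimal range of $\beta$ for $\alpha=0$, and an example with $R_0\ge0$ and $R_1=-\infty$.

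*Keywords:* Modified curvature; Bakry–Émery criterion; Subordination; Parabolic Harnack inequality; Maximal correlation

## 1. Introduction

### 1.1. Motivations

To bound the error of their Moran approximation, Del Moral and Miclo (2000) need the mutation semigroup to keep the carré du champ $\Gamma(f,g)=L(fg)-fLg-gLf$ under control. Write $\Gamma(f)=\Gamma(f,f)$. For $\alpha\ge0$ they introduce the best constant $R_\alpha$ in

$$Q_\alpha(f):=\frac\alpha2\,L\Gamma(f)-\Gamma(f,Lf)\ \ge\ R_\alpha\,\Gamma(f),\tag{1}$$

and they suggest $R=\sup_\alpha R_\alpha$ as the curvature of $L$. They observe that only the Bakry–Émery value $\alpha=1$ is usable for a nondegenerate diffusion, whereas $\alpha=0$ can do better on two points. For Euclidean diffusions, their lower bound involves two derivatives of the diffusion matrix. We know of no later study of $R$.

The fractional powers $-(-L)^\beta$, $0<\beta<1$, turn a diffusion into a jump process, so the parameter $\alpha$ may come back into play. We ask which generators have a fractional power of nonnegative curvature, and for which $\alpha$.

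One might expect that $L$ must itself be nonnegatively curved. It is known that $R_1\ge0$ passes from $L$ to its fractional powers (see Ferguson et al., 2019). Nonnegative curvature also leads to Harnack inequalities, classically on manifolds and now on bounded-degree graphs (Guo et al., 2026, with Delmotte, 1999). But Harnack inequalities survive bounded measurable perturbations, and curvature bounds do not. The usual substitutes for curvature lose a multiplicative constant: see Driver and Melcher (2005) for the Heisenberg group, Alonso-Ruiz et al. (2021) for fractals, and Coulhon et al. (2020) for a general theory. We show that, after taking a small fractional power, Harnack and exit time estimates give back the exact inequality, with constant one.

The parameter $\alpha$ also restores a notion of dimension. Answering a question of Garofalo (2017), Spener et al. (2020) proved that the fractional Laplacian satisfies no Bakry–Émery inequality with finite dimension. Nonlinear conditions have since been used instead (Kräss et al., 2022). We obtain the integrated form of the quadratic inequality $Q_0(f)\ge\frac12(\mathscr Lf)^2$, where $\mathscr L$ is the fractional power. For the Euclidean Laplacian it holds exactly when $\beta\le1/2$.

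The method is to write $\mathscr L$ as a superposition of resolvent jumps at all scales. A long jump nearly erases the effect of the shorter ones, and this produces a positive term of relative size $1/\beta$. The errors come from comparable scales and stay bounded as $\beta\to0$. The use of rare long jumps is inspired by the construction of Liouville measures in Kaimanovich and Vershik (1983). The conclusion is reminiscent of the embedding theorem of Assouad (1983).

Section 2 states the hypotheses and compares them. Section 3 introduces bounded approximations of $\mathscr L$. The curvature bounds are proved in Section 4. Section 5 contains the examples, including those which establish sharpness.

### 1.2. Description of the model and statement of the results

Let $(P_t)_{t\ge0}$ be a jointly measurable semigroup of Markov kernels on a measurable space $(E,\mathscr E)$, with $P_0=I$ and generator $L$. Let $\mathscr B_{\rm b}(E)$ be the space of bounded measurable functions. For $0<\beta<1$, define the stable laws $\sigma_t$ and the measure $\nu(ds)=b_\beta s^{-1-\beta}ds$ on $\mathbb R_+$ by

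$$\int e^{-zs}\sigma_t(ds)=e^{-tz^\beta},\qquad\int(1-e^{-zs})\,\nu(ds)=z^\beta .$$

The semigroup and the carré du champ of $\mathscr L=-(-L)^\beta$ are

$$S_t=\int P_s\,\sigma_t(ds),\qquad\Gamma(f)(x)=\int P_s\big[(f-f(x))^2\big](x)\,\nu(ds)\in[0,\infty].\tag{2}$$

From now on, $\Gamma$, $Q_\alpha$ and $R_\alpha$ refer to $\mathscr L$. Let $\mathscr A$ be the algebra of those $f\in\mathscr B_{\rm b}(E)$ for which $\Gamma(f)$ is bounded.

For rough operators, no algebra stable under $\mathscr L$ is at hand. We therefore define $R_\alpha$ as the best constant in

$$\forall f\in\mathscr A,\ \forall t\ge0,\qquad\Gamma(S_tf)\le e^{-2R_\alpha t}\,S_{\alpha t}\Gamma(f).\tag{3}$$

This is the form of (1) which Del Moral and Miclo derive and use in their Proposition 5.2. The two forms are equivalent for bounded generators. All inequalities between functions are meant at every point.

**Theorem 1.1.** *Suppose that $(P_t)$ is the semigroup of a diffusion satisfying the Harnack and exit time estimates* (H2) *of Section 2. There is $\beta_0>0$, depending only on the constants in* (H2)*, such that for $0<\beta\le\beta_0$, $f\in\mathscr A$ and $t\ge0$,*

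$$\Gamma(S_tf)\le S_t\Gamma(f),\tag{4}$$

$$\Gamma(S_tf)+\int_0^t(\partial_sS_sf)^2\,ds\le\Gamma(f).\tag{5}$$

*In particular, $R_\alpha\ge0$ for every $\alpha\in[0,1]$.*

The last assertion follows by applying (4) at time $\alpha t$ to $S_{(1-\alpha)t}f$, and then (5). For such a mutation, the bound required in hypothesis (H5) of Del Moral and Miclo holds with constant one, and even pointwise.

Theorem 1.1 comes from a criterion which involves no metric, reversibility or path regularity.

**Theorem 1.2.** (a) *If the resolvents of $(P_t)$ satisfy the mean square Hölder estimate* (H1) *of Section 2, with constants $\theta$ and $M$, then* (4) *and* (5) *hold for $0<\beta\le\theta^{3/2}/(12\sqrt M)$.*

(b) *Conversely, suppose that for some $\beta\in(0,1)$ the algebra $\mathscr A$ generates $\mathscr E$, and that $R_\alpha\ge0$ for some $\alpha>0$. Then* (H1) *holds with $\theta=\beta/5$.*

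The third result shows that $R$ and $R_1$ can be infinitely far apart.

**Theorem 1.3.** *Let $0<\kappa\le1/2$, and assume the maximal correlation bound* (H3) *of Section 2 with exponent $\kappa$. Then* (5) *holds, and so $R_0\ge0$, for all $\beta\le\kappa$. This range is optimal for every $\kappa$. Moreover, for each $\kappa<1/2$ there is a semigroup satisfying* (H3) *for which, at $\beta=\kappa$, one has $R_\alpha=-\infty$ for all $\alpha>0$.*

## 2. Hypotheses and preliminary results

For a finite signed measure, or an integrable function, $\rho$ on $\mathbb R_+$, put $P_\rho=\int P_s\,\rho(ds)$. Since $P_\rho P_{\rho'}=P_{\rho*\rho'}$, these kernels commute. Identities between them can be checked on the Laplace transform of $\rho$, which we call the symbol.

The resolvent $U_\lambda=\int_0^\infty\lambda e^{-\lambda s}P_s\,ds$ has symbol $\lambda/(\lambda+z)$. For $0<\mu\le\lambda$,

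$$U_\mu=\frac\mu\lambda U_\lambda+\Big(1-\frac\mu\lambda\Big)U_\lambda U_\mu.\tag{6}$$

Hence, as kernels,

$$U_\lambda\le\frac\lambda\mu U_\mu,\qquad U_\lambda U_\mu\le2U_\mu\ \text{ if }\lambda\ge2\mu,\qquad U_\lambda U_\mu\le4U_{\mu/2}.\tag{7}$$

The bounded generator $A_\lambda=U_\lambda-I$ has carré du champ

$$\Gamma_\lambda(f,g)(x)=\int(f(y)-f(x))(g(y)-g(x))\,U_\lambda(x,dy).$$

Our first hypothesis says that a function smoothed at time scale $1/\mu$ varies little over a much shorter time $1/\lambda$.

(H1) *There are $\theta\in(0,1]$ and $M\ge1$ such that, for all $0<\mu\le\lambda$ and $f\in\mathscr B_{\rm b}(E)$,*

$$\Gamma_\lambda(U_\mu f)\le M\Big(\frac\mu\lambda\Big)^\theta V_\mu(f^2),\qquad\text{where}\quad V_\mu=\int_0^\infty P_{s/\mu}\,\frac{ds}{(1+s)^{1+\theta}}.$$

The second is the form in which we use the Harnack inequality.

(H2) *The space $(E,d)$ is Polish, and $(P_t)$ is the semigroup of a strong Markov process $X$ with continuous paths. There are $w>0$, $\gamma\in(0,1]$, $K\ge2$ and $C$ such that, for all nonnegative $f\in\mathscr B_{\rm b}(E)$, all $s,t>0$ and all $x,y$ with $d(x,y)^w\le t$:*

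- $P_uf(y)\le C\,P_{Kt}f(x)$ *for $t\le u\le2t$;*
- $|P_tf(y)-P_tf(x)|\le C\,(d(x,y)^w/t)^\gamma\,P_{Kt}f(x)$;
- $\mathbb P_x\big[\sup_{u\le s}d(x,X_u)^w\ge t\big]\le C(s/t)^\gamma$.

The first line is the parabolic Harnack inequality for $P_tf$. The second is the Hölder estimate which Moser's oscillation argument derives from the usual local form of that inequality. The third follows from any bound $\mathbb E_x[d(x,X_s)^w]\le Cs$, by the strong Markov property at the exit time of a ball.

The last hypothesis bounds by $(s/t)^\kappa$ the maximal correlation between the positions at times $s<t$.

(H3) *For all $x\in E$, $0<s\le t$ and $f\in\mathscr B_{\rm b}(E)$,*

$$\operatorname{Var}_{P_s(x,\cdot)}(P_{t-s}f)\le(s/t)^{2\kappa}\operatorname{Var}_{P_t(x,\cdot)}(f).$$

For sums of i.i.d. variables, this inequality with $\kappa=1/2$ is due to Dembo et al. (2001).

Below, $C$ may change from line to line. Comparing densities in time shows that $U_{\mu/K}\le C_KV_\mu$ for every $K\ge1$. Let $Z$ be a kernel with $0\le Z\le U_\mu$ and $Z\mathbb 1\le\delta$. Then $(Zf)^2\le\delta\,U_\mu(f^2)$, so (7) gives, for $\lambda\ge\mu$,

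$$\Gamma_\lambda(Zf)\le2\delta\,(U_\lambda U_\mu+U_\mu)(f^2)\le C\delta\,V_\mu(f^2).\tag{8}$$

**Lemma 2.1.** *Suppose that, for some $\gamma'\in(0,1]$, $K\ge2$ and $C$, and for all $x$, $f\in\mathscr B_{\rm b}(E)$ and $0<s\le t$,*

$$P_s\big[(P_tf-P_tf(x))^2\big](x)\le C(s/t)^{\gamma'}P_{Kt}(f^2)(x).\tag{9}$$

*Then* (H1) *holds with $\theta=\gamma'/3$ and with $M$ depending only on $C$ and $K$.*

**Proof.** Put $\delta=(\mu/\lambda)^{1/3}$ and $a=\delta^2/\mu$. Write $U_\mu f=Zf+h$, with $Z=\int_0^{\delta/\mu}\mu e^{-\mu t}P_t\,dt$. The term $Zf$ is handled by (8). By Jensen's inequality,

$$\Gamma_\lambda(h)(x)\le\int_0^\infty\!\!\int_{\delta/\mu}^\infty P_s\big[(P_tf-P_tf(x))^2\big](x)\,\mu e^{-\mu t}\,\lambda e^{-\lambda s}\,dt\,ds.$$

On $\{s\le a\}$ we have $s/t\le\delta$. By (9), this region contributes at most $C\delta^{\gamma'}U_{\mu/K}(f^2)(x)$.

The region $\{s>a\}$ contributes at most $2e^{-\lambda a}(P_aU_\lambda U_\mu+U_\mu)(f^2)(x)$. Here $e^{-\lambda a}=e^{-1/\delta}\le\delta$ and $P_aU_\mu\le e^{\mu a}U_\mu\le eU_\mu$. By (7), the total is at most $C\delta^{\gamma'}V_\mu(f^2)(x)$. □

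**Proposition 2.2.** *Hypothesis* (H2) *implies* (9) *with $\gamma'=\gamma/2$, and therefore* (H1).

**Proof.** Define $r$ by $r^w=\sqrt{st}\le t$, and let $\tau$ be the first time at which $d(x,X_u)\ge r$. Then $\mathbb P_x[\tau\le s]\le C(s/t)^{\gamma/2}$.

On $\{\tau>s\}$, the Hölder estimate applied to $f^+$ and $f^-$ gives

$$(P_tf(X_s)-P_tf(x))^2\le C(s/t)^\gamma P_{Kt}(f^2)(x).$$

On $\{\tau\le s\}$ we have $d(x,X_\tau)=r$ and $t\le t+s-\tau\le2t$. The strong Markov property and the Harnack estimate give

$$\mathbb E_x\big[\mathbb 1_{\tau\le s}(P_tf(X_s))^2\big]\le\mathbb E_x\big[\mathbb 1_{\tau\le s}P_{t+s-\tau}(f^2)(X_\tau)\big]\le C\,\mathbb P_x[\tau\le s]\,P_{Kt}(f^2)(x).$$

Since also $(P_tf(x))^2\le CP_{Kt}(f^2)(x)$, inequality (9) follows. □

## 3. The truncated generators

Let $m(d\lambda)=c\lambda^{\beta-1}d\lambda$, with $c=\sin(\pi\beta)/\pi$. The formula $z^\beta=\int_0^\infty\frac z{z+\lambda}\,m(d\lambda)$, used by Balakrishnan (1960) to define fractional powers, shows that $\nu$ has density $\int\lambda e^{-\lambda s}m(d\lambda)$. Therefore

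$$\Gamma=\int_0^\infty\Gamma_\lambda\,m(d\lambda).\tag{10}$$

For $N>0$, consider the bounded Markov generator

$$\mathscr L^{(N)}=\int_0^NA_\lambda\,m(d\lambda).$$

We write $S^{(N)}_t$, $\Gamma^{(N)}$ and $Q^{(N)}_\alpha$ for the associated objects, all defined on $\mathscr B_{\rm b}(E)$. By (10), $\Gamma^{(N)}(f)$ increases to $\Gamma(f)$.

**Lemma 3.1.** *For each $t\ge0$, $S_t^{(N)}\to S_t$ in operator norm on $\mathscr B_{\rm b}(E)$. Moreover, for $f\in\mathscr B_{\rm b}(E)$,*

$$\int_0^tS_r\Gamma(S_{t-r}f)\,dr\le S_t(f^2).\tag{11}$$

**Proof.** Let $t>0$. We have $S^{(N)}_t=P_{\sigma^N_t}$, where $\sigma^N_t$ is a compound Poisson law. It is absolutely continuous except for an atom of mass $e^{-tm(0,N)}$ at $0$. Laplace transforms show that $\sigma_t=\sigma_t^N*\tau_N$, for probabilities $\tau_N$ converging weakly to $\delta_0$.

For $n\le N$, the law $\sigma^n_t$ is a convolution factor of $\sigma^N_t$. By continuity of translations in $\mathbb L^1$, we get in total variation

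$$\limsup_N\|\sigma_t-\sigma_t^N\|\le\limsup_N\|\sigma^n_t*\tau_N-\sigma^n_t\|\le2e^{-tm(0,n)}.$$

Letting $n\to\infty$ proves the first claim.

The derivative of $r\mapsto S_r^{(N)}[(S^{(N)}_{t-r}f)^2]$ is $S^{(N)}_r\Gamma^{(N)}(S^{(N)}_{t-r}f)$. Hence $\int_0^tS^{(N)}_r\Gamma^{(n)}(S^{(N)}_{t-r}f)\,dr\le S^{(N)}_t(f^2)$ for $n\le N$. Let $N\to\infty$ and then $n\to\infty$. □

The next lemma holds without any of the three hypotheses.

**Lemma 3.2.** *Fix $x\in E$ and $f\in\mathscr B_{\rm b}(E)$. Put $g=f-f(x)$ and $F_\lambda=U_\lambda(g^2)(x)=\Gamma_\lambda(g)(x)$. Then*

$$Q_1^{(N)}(f)(x)\ge\iint_{0<\mu<\lambda<N}\big[F_\lambda-2\Gamma_\lambda(g,U_\mu g)(x)\big]\,m(d\mu)\,m(d\lambda).\tag{12}$$

*If $\beta\le1/2$, then also*

$$2Q_0^{(N)}(f)\ge Q_1^{(N)}(f)+(\mathscr L^{(N)}f)^2.\tag{13}$$

**Proof.** Write $B=\mathscr L^{(N)}$. All the functions below are evaluated at $x$. Since $g(x)=0$, expanding (1) gives

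$$Q_\alpha^{(N)}(f)=\frac\alpha2B^2(g^2)-(1+\alpha)B(gBg)+(Bg)^2.\tag{14}$$

Take $\alpha=1$, insert $B=\int_0^NA_\lambda\,m(d\lambda)$, and group the pairs $(\lambda,\mu)$ and $(\mu,\lambda)$. As $A_\lambda$ and $A_\mu$ commute, the integrand on $\{\mu<\lambda\}$ is

$$A_\mu A_\lambda(g^2)-2A_\mu(gA_\lambda g)-2A_\lambda(gA_\mu g)+2A_\lambda g\,A_\mu g=A_\mu\Gamma_\lambda(g)-2\Gamma_\lambda(g,A_\mu g).$$

Now $A_\mu\Gamma_\lambda(g)\ge-F_\lambda$ and $\Gamma_\lambda(g,A_\mu g)=\Gamma_\lambda(g,U_\mu g)-F_\lambda$. This proves (12).

By (14), $2Q_0^{(N)}(f)-Q_1^{(N)}(f)-(Bf)^2=-\frac12B^2(g^2)$. The symbols show that $-A_\lambda A_\mu=(\lambda A_\lambda-\mu A_\mu)/(\lambda-\mu)$, and these operators are uniformly bounded. Substituting $\mu=r\lambda$ and using Fubini's theorem, we find

$$-B^2(g^2)=2c^2\int_0^1\frac{r^{\beta-1}}{1-r}\left(\int_0^NF_\lambda\lambda^{2\beta-1}d\lambda-r^{1-2\beta}\int_0^{rN}F_\lambda\lambda^{2\beta-1}d\lambda\right)dr.$$

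The expression in parentheses is nonnegative when $\beta\le1/2$. □

**Proposition 3.3.** *Suppose that $Q_1^{(N)}\ge0$ on $\mathscr B_{\rm b}(E)$ for every $N$. Then* (4) *holds for $f\in\mathscr A$. If $\beta\le1/2$, then* (5) *holds for every $f\in\mathscr B_{\rm b}(E)$, at each point $x$ where $\Gamma(f)(x)<\infty$. At such a point, $s\mapsto S_sf(x)$ is absolutely continuous.*

**Proof.** The derivative of $r\mapsto S^{(N)}_r\Gamma^{(N)}(S^{(N)}_{t-r}f)$ is $2S_r^{(N)}Q_1^{(N)}(S^{(N)}_{t-r}f)\ge0$. So $\Gamma^{(n)}(S^{(N)}_tf)\le S_t^{(N)}\Gamma(f)$ for $n\le N$. For $f\in\mathscr A$, Lemma 3.1 allows us to let $N\to\infty$ and then $n\to\infty$, which gives (4).

Next, $\partial_s\Gamma^{(N)}(S_s^{(N)}f)=-2Q_0^{(N)}(S^{(N)}_sf)$. If $\beta\le1/2$, then (13) yields

$$\Gamma^{(n)}(S_t^{(N)}f)(x)+\int_0^t\big(\partial_sS_s^{(N)}f(x)\big)^2ds\le\Gamma(f)(x).$$

Thus the functions $s\mapsto S^{(N)}_sf(x)$ are bounded in $H^1(0,t)$. They converge pointwise to $S_sf(x)$, and weak lower semicontinuity gives (5). □

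**Remark 3.4.** Under the same assumption, the monotonicity used in the first paragraph gives $t\,\Gamma(S_tf)\le S_t(f^2)-(S_tf)^2$ for all bounded $f$. So $\mathscr A$ contains $S_t\mathscr B_{\rm b}(E)$ for every $t>0$.

## 4. Quantitative curvature results

Theorem 1.1 follows from Proposition 2.2 and the first half of Theorem 1.2.

**Proof of Theorem 1.2(a).** The assumption on $\beta$ implies $4\beta\le\theta\le1$. By Proposition 3.3, it suffices to show that the right side of (12) is nonnegative. Put $\widetilde F_\mu=V_\mu(g^2)(x)$ and

$$J=\int_0^NF_\lambda\,\lambda^{2\beta-1}d\lambda,\qquad\widetilde J=\int_0^N\widetilde F_\lambda\,\lambda^{2\beta-1}d\lambda.$$

These are the integrals of $P_t(g^2)(x)\,t^{-1-2\beta}dt$ against the respective weights

$$\int_0^{Nt}v^{2\beta}e^{-v}dv\qquad\text{and}\qquad\int_0^{Nt}v^{2\beta}(1+v)^{-1-\theta}dv.$$

If $Nt\le1$, the second weight is at most $e$ times the first. If $Nt>1$, the first is at least $\int_0^1ve^{-v}dv>1/4$, and the second is at most $1/(\theta-2\beta)\le2/\theta$. Hence $\widetilde J\le8J/\theta$.

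The first term in (12) equals $c^2J/\beta$. For the second, the Cauchy–Schwarz inequality and (H1) give

$$|\Gamma_\lambda(g,U_\mu g)(x)|\le\sqrt M\,(\mu/\lambda)^{\theta/2}\sqrt{F_\lambda\widetilde F_\mu}.$$

With $\mu=r\lambda$, its total contribution is at most

$$2c^2\sqrt M\int_0^1r^{\theta/2}\int_0^N\sqrt{\lambda^{2\beta}F_\lambda}\,\sqrt{(r\lambda)^{2\beta}\widetilde F_{r\lambda}}\ \frac{d\lambda}\lambda\,\frac{dr}r\le\frac{4c^2\sqrt M}\theta\sqrt{J\widetilde J}.$$

We conclude that

$$Q_1^{(N)}(f)(x)\ge c^2J\left(\frac1\beta-\frac{12\sqrt M}{\theta^{3/2}}\right)\ge0.\qquad\square$$

**Proof of Theorem 1.2(b).** Replacing $P_t$ by $P_{t/\mu}$ multiplies $\mathscr L$ by a constant and preserves the assumptions. So we may take $\mu=1$, provided that our constants depend only on $\alpha$ and $\beta$. Put $\theta=\beta/5$.

*Step 1: a smoothing estimate.* Let $W=\int_0^\infty te^{-t}S_t\,dt$, whose symbol is $(1+z^\beta)^{-2}$. Let $a=\min(1,1/\alpha)$ and $\rho=\int_0^\infty e^{-at}\sigma_t\,dt$. For $f\in\mathscr A$, convexity, (3) and (11) give

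$$\begin{aligned}\Gamma(Wf)&\le\iint e^{-r-u}\,\Gamma(S_{r+u}f)\,dr\,du\le\iint e^{-r-u}S_{\alpha r}\Gamma(S_uf)\,dr\,du\\&\le\frac1\alpha\iint e^{-a(r+u)}S_r\Gamma(S_uf)\,dr\,du\le\frac1\alpha P_\rho(f^2).\end{aligned}\tag{15}$$

For fixed $x$ and $N$, both $\Gamma^{(N)}(Wf)(x)$ and $P_\rho(f^2)(x)$ are continuous in $f$ for the $\mathbb L^2$ norm of some finite measure. The algebra $\mathscr A$ contains the constants and generates $\mathscr E$, so it is dense in that space. Thus $\Gamma(Wf)\le\alpha^{-1}P_\rho(f^2)$ for all $f\in\mathscr B_{\rm b}(E)$.

*Step 2: return to the resolvent of $L$.* Let $e_1(s)=e^{-s}\mathbb 1_{s\ge0}$ and

$$k(s)=e_1(s)+\int\big(e_1(s)-e_1(s-u)\big)\,\nu(du).$$

Since $\|e_1-e_1(\cdot-u)\|_1\le2\min(u,1)$, the function $k$ is integrable. Its Laplace transform is $(1+z^\beta)/(1+z)$, so $U_1^2=WP_k^2$. For $s\ge2$,

$$|k(s)|\le Ce^{-s}+\int_1^se^{u-s}\,\nu(du)\le Cs^{-1-\beta}.$$

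The density of $\rho$ is also $O(s^{-1-\beta})$, because that of $\sigma_t$ is at most $Cts^{-1-\beta}$ (see Sato, 1999).

A bound by a multiple of $(1+s)^{-1-\beta}$ is preserved under convolution with an integrable function which is $O(s^{-1-\beta})$. To see this, split the convolution integral at $s/2$. Consequently $P_\rho P_{|k|}^2U_1\le CV_1$. By Step 1 and the Cauchy–Schwarz inequality, for bounded $f,h$ and a constant $D$,

$$|h|\le D\,U_1|f|\quad\Longrightarrow\quad\Gamma(U_1^2h)\le CD^2\,V_1(f^2).\tag{16}$$

*Step 3: conclusion.* Let $\lambda\ge1$ and $0<\delta\le1/2$. Two applications of (6) give

$$U_1=Z+(1-\delta)^2U_{1/\delta}^2U_1,\qquad0\le Z\le U_1,\quad Z\mathbb 1\le2\delta.$$

Identity (6) also reads $\delta U_{1/\delta}=U_1(I-(1-\delta)U_{1/\delta})$. Hence $U_{1/\delta}^2U_1f=U_1^2h$, where

$$h=\delta^{-2}\big(I-(1-\delta)U_{1/\delta}\big)^2U_1f.$$

By (7), $|h|\le9\delta^{-2}U_1|f|$. Moreover, (7) and (10) give $\Gamma\ge\Gamma_\lambda\int_0^\lambda(u/\lambda)\,m(du)$, that is, $\Gamma_\lambda\le C\lambda^{-\beta}\Gamma$. Combining this with (8) and (16), we obtain

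$$\Gamma_\lambda(U_1f)\le C\big(\delta+\lambda^{-\beta}\delta^{-4}\big)V_1(f^2).$$

The choice $\delta=\lambda^{-\beta/5}/2$ proves (H1). □

**Remark 4.1.** The restriction $\alpha>0$ cannot be dropped. Consider a state which jumps at total rate one to one of two absorbing states, chosen uniformly. Then $L^2=-L$, so $\mathscr L=L$, and (14) gives $Q_0(f)=(Lf)^2\ge0$. But (H1) fails, as one sees by applying it to a nonconstant harmonic function and letting $\mu\to0$.

We shall use the following classical consequence of (14). If $B$ has the translation invariant form $Bf(x)=\int(f(x+u)-f(x))\,n(du)$, with $n$ finite, then

$$Q_1(f)(x)=\frac12\iint\big(f(x+u+v)-f(x+u)-f(x+v)+f(x)\big)^2n(du)\,n(dv)\ge0.\tag{17}$$

**Proof of Theorem 1.3.** Let $\beta\le\kappa$, and fix $x\in E$ and $f\in\mathscr A$. Put $u(s)=P_sf(x)$ and $v_s(f)=\operatorname{Var}_{P_s(x,\cdot)}(f)$. Then

$$\Gamma(f)(x)=\int v_s(f)\,\nu(ds)+\int(u(s)-u(0))^2\,\nu(ds).\tag{18}$$

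We treat the two terms separately.

Let $\omega(s)=s^{-2\beta}v_s(f)$ and $G(ds)=s^{2\beta}\nu(ds)$. The Laplace transform of $G$ is a multiple of $z^{-\beta}$, so $G$ is a multiple of $\int_0^\infty\sigma_r\,dr$. In particular $G*\sigma_t\le G$. Convexity of the variance and (H3) give

$$\int v_s(S_tf)\,\nu(ds)\le\iint\omega(s+r)\,\sigma_t(dr)\,G(ds)\le\int\omega\,dG=\int v_s(f)\,\nu(ds).$$

Now let $T_tu(s)=\int u(s+r)\,\sigma_t(dr)$. This is the semigroup (2) built from the shifts of $\mathbb R_+$, and the second term of (18) is its carré du champ at $0$. By (17), Proposition 3.3 applies to it and gives

$$\int\big(T_tu(s)-T_tu(0)\big)^2\nu(ds)+\int_0^t\big(\partial_rT_ru(0)\big)^2dr\le\int(u(s)-u(0))^2\,\nu(ds).$$

Since $T_tu(s)=P_sS_tf(x)$, adding the last two displays proves (5). The sharpness assertions are proved in Propositions 5.2 and 5.3 below. □

## 5. Examples of generators

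### 5.1. Generators satisfying a Harnack inequality

#### 5.1.1. Euclidean diffusions

Let $a(x)$, $x\in\mathbb R^d$, be symmetric matrices with $\varepsilon\,{\rm Id}\le a\le\varepsilon^{-1}{\rm Id}$.

For $L=\operatorname{div}(a\nabla)$ with $a$ measurable, (H2) holds with $w=2$. This follows from the Harnack inequality of Moser (1964) and the Gaussian bounds of Aronson (1967).

For $L=\frac12\sum a^{i,j}\partial_{i,j}$ with $a$ smooth, (H2) follows from the Harnack inequality of Krylov and Safonov (1981) and Doob's inequality. It extends to continuous $a$ by weak convergence of the laws (Stroock and Varadhan, 1979).

In both cases $\beta_0$ depends only on $d$ and $\varepsilon$. No derivative of $a$ is involved.

**Remark 5.1.** The dependence on ellipticity is unavoidable. Following Meyers (1963), let $a$ have radial eigenvalue $1$ and tangential eigenvalue $\zeta^2$ on $\mathbb R^2$, with $0<\zeta<1$. In polar coordinates, $f=r^\zeta\cos\phi$ solves $\operatorname{div}(a\nabla f)=0$. The Gaussian bounds give $U_\mu f=f$ and $P_s(f^2)(0)\le Cs^\zeta$.

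By truncation, (H1) extends to $f$. If it held with $\theta>\zeta$, we would get $\Gamma_1(f)(0)\le C\mu^{\theta-\zeta}\to0$ as $\mu\to0$, which is false. Since $\mathscr A$ contains the bounded Lipschitz functions, Theorem 1.2(b) shows that $R_\alpha<0$ for all $\alpha>0$ when $\beta>5\zeta$.

#### 5.1.2. Riemannian, subelliptic and fractal diffusions

The parabolic Harnack inequality and the corresponding heat kernel bounds, and hence (H2), are known for:

- complete manifolds with volume doubling and scale-invariant Poincaré inequalities, by the theorem of Grigor'yan and Saloff-Coste (see Saloff-Coste, 2002);
- left-invariant sub-Laplacians on connected Lie groups of polynomial growth, such as the Heisenberg group (Varopoulos et al., 1992);
- Brownian motion on unbounded Sierpinski carpets, with $w$ the walk dimension (Barlow and Bass, 1999; Barlow et al., 2012).

Theorem 1.1 applies to all of them.

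On a complete manifold with nonnegative Ricci curvature one can say more. For smooth compactly supported $f$, the function $s\mapsto\operatorname{Var}_{P_s(x,\cdot)}(P_{t-s}f)$ vanishes at $0$. Its derivative is a multiple of $P_s|\nabla P_{t-s}f|^2(x)$, which is nondecreasing (see Bakry et al., 2014). Convexity and density give (H3) with $\kappa=1/2$. So (5) holds for all $\beta\le1/2$, and in particular for the Poisson semigroup.

#### 5.1.3. Bounded generators

Let $L=p-I$, where $p$ is the simple random walk on a connected bounded-degree graph with volume doubling and scale-invariant Poincaré inequalities. Cayley graphs of polynomial growth are examples. By Delmotte (1999), the bounds in (H2) hold for $t\ge1$, with $w=2$ and $K=4$.

Path continuity was used in Proposition 2.2 only to obtain $d(x,X_\tau)=r$, which remains true for integer $r$. When $st\ge1$, that proof therefore gives (9) with $r=\lfloor(st)^{1/4}\rfloor$.

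When $st<1$, take $r=1$. Then $X_s=x$ on $\{\tau>s\}$, and $\mathbb P_x[\tau\le s]\le s$. If $t\ge1$, we conclude from $s\le(s/t)^{1/2}$. If $t<1$, we use $P_{u'}\ge e^{u-u'}P_u$ for $u\le u'$. For a neighbour $y$ of $x$, $f\ge0$ and $t\le u\le2t$, it gives

$$P_{4t}f(x)\ge p(x,y)\int_0^te^{-v}P_{4t-v}f(y)\,dv\ge e^{-3}p(x,y)\,t\,P_uf(y).$$

So the Harnack estimate holds for $d(x,y)\le1$ with constant $C/t$, and (9) holds with the factor $Cs/t$. The conclusion of Theorem 1.1 is thus valid for these walks as well.

### 5.2. Sharpness

#### 5.2.1. Stable processes

For the Euclidean Laplacian, every $R_\alpha$ can be determined. The transition occurs at the Cauchy process.

**Proposition 5.2.** *Let $L=\Delta$ on $\mathbb R^d$. Then $R_\alpha=0$ if $\alpha=1$, or if $\alpha<1$ and $\beta\le1/2$. In all other cases $R_\alpha=-\infty$. For $\beta\le1/2$, the integral in* (5) *cannot be multiplied by a constant larger than one.*

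**Proof.** In the cases first listed, $R_\alpha\ge0$ by (17) and Proposition 3.3.

Suppose that $R_\alpha>-\infty$. Differentiating (3) at $t=0$ gives (1) for trigonometric polynomials in the first coordinate. A dilation by $l$ multiplies $Q_\alpha$ by $l^{4\beta}$ and $\Gamma$ by $l^{2\beta}$. Hence $R_\alpha\le0$, and $Q_\alpha(\cdot)(0)$ is a nonnegative form.

Put $\psi_\xi=|\xi|^{2\beta}$. On the functions $e^{i\xi x_1}$, the Hermitian matrix of this form is

$$q(\xi,\eta)=\tfrac12(\psi_\xi+\psi_\eta-\alpha\psi_{\xi-\eta})(\psi_\xi+\psi_\eta-\psi_{\xi-\eta})$$

(compare Fontes, 2026, for $\alpha=1$). Positivity implies $|q(1,\eta)|\le2\psi_\eta$. If $\beta>1/2$ and $\alpha\ne1$, then $q(1,\eta)\sim(1-\alpha)\beta\eta$ as $\eta\downarrow0$, which is a contradiction.

For arbitrary $\beta$, let $f_\eta=(1-\cos\eta x_1)/\psi_\eta$. Then $\mathscr Lf_\eta(0)=1$, and $q_0=Q_\alpha(f_\eta)(0)$ does not depend on $\eta$. A Taylor expansion shows that

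$$Q_\alpha(f_\xi,f_\eta)(0)=\frac{q(\xi,\eta)+q(\xi,-\eta)}{2\psi_\xi\psi_\eta}\longrightarrow\frac{1-\alpha}2\qquad\text{as }\eta/\xi\to0.$$

So $f=\sum_{j=1}^nf_{\varepsilon^j}$ satisfies $\mathscr Lf(0)=n$, and $Q_\alpha(f)(0)\to nq_0+\frac{1-\alpha}2n(n-1)$ as $\varepsilon\to0$. For large $n$ this excludes $\alpha>1$. For $\alpha=0$ it shows that the constant in $2Q_0(f)\ge(\mathscr Lf)^2$, the derivative of (5) at $t=0$, is optimal. □

#### 5.2.2. A two-point process with ageing

Let $0<\kappa<1/2$ and $E=\mathbb R_+\times\{-1,1\}$. The first coordinate $a$ increases at unit speed, and the sign $y$ is resampled uniformly at rate $\kappa/a$. For $s>0$, this means that

$$P_s\big[\varphi_0(a)+y\varphi_1(a)\big]=\varphi_0(a+s)+y\Big(\frac a{a+s}\Big)^\kappa\varphi_1(a+s).$$

**Proposition 5.3.** *This semigroup satisfies* (H3) *with exponent $\kappa$. For $\beta=\kappa$, one has $R_0\ge0$ and $R_\alpha=-\infty$ for every $\alpha>0$. For $\kappa<\beta<\min(2\kappa,1/2)$, one has $R=-\infty$.*

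**Proof.** Starting from $(a,y)$, the two variances in (H3) are in the ratio $H(s)/H(t)$, where $H(s)=(a+s)^{2\kappa}-a^{2\kappa}$. By concavity, $H(s)/s^{2\kappa}=(a/s+1)^{2\kappa}-(a/s)^{2\kappa}$ is nondecreasing in $s$. This proves (H3), and hence $R_0\ge0$ at $\beta=\kappa$.

Let $\kappa\le\beta<\min(2\kappa,1/2)$. Write $D_\beta h(a)=\int(h(a+s)-h(a))\,\nu(ds)$ for the generator of $(T_t)$. On smooth compactly supported functions, $D_\beta^2=-D_{2\beta}$.

Take $h\in C_c^\infty(0,\infty)$, and put $\varphi=a^\kappa h$, $f=y\varphi$ and $o=(0,1)$. Then $S_tf=ya^\kappa T_th$, and

$$\Gamma(S_tf)(o)=\int s^{2\kappa}\,T_th(s)^2\,\nu(ds),\qquad\Gamma(f)=D_\beta(\varphi^2)-2a^{2\kappa}h\,D_\beta h.$$

The measure $s^{2\kappa}\nu(ds)$ is locally finite, and $\Gamma(f)$ is a $C^1_{\rm b}$ function of $a$. So both sides of (3) can be differentiated at $t=0$, at the point $o$. We obtain (1), with

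$$Q_\alpha(f)(o)=-\frac\alpha2D_{2\beta}(\varphi^2)(0)-(1+\alpha)\int s^{2\kappa}h(s)\,D_\beta h(s)\,\nu(ds).$$

Now take $h(a)=a^{\beta-\kappa}\chi(\varepsilon\log a)$, where $\chi\in C_c^\infty(\mathbb R)$ and $\int\chi^2=1$. Since $\chi$ is Lipschitz, we have, uniformly in $a>0$,

$$D_\beta h(a)=a^{-\kappa}\big(c'\chi(\varepsilon\log a)+O(\varepsilon)\big),\qquad c'=\int\big((1+u)^{\beta-\kappa}-1\big)\,\nu(du).$$

Here $c'=0$ if $\beta=\kappa$, and $c'>0$ otherwise. It follows that

$$Q_\alpha(f)(o)=-\frac1\varepsilon\Big(\frac\alpha2\,b_{2\beta}+(1+\alpha)\,b_\beta\,c'\Big)+O(1).$$

This is negative for small $\varepsilon$, unless $\alpha=0$ and $\beta=\kappa$. Finally, replacing $f(a,y)$ by $f(la,y)$ multiplies $Q_\alpha(f)(o)$ by $l^{2\beta}$ and $\Gamma(f)(o)$ by $l^\beta$. Letting $l\to\infty$ gives $R_\alpha=-\infty$. □
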